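\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheoremstyle{ieeerunin}{3pt}{3pt}{\itshape}{}{\itshape}{:}{.5em}{}
\theoremstyle{ieeerunin}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newenvironment{pf}%
  {\par\addvspace{3pt}\noindent\hspace*{\parindent}\textit{Proof:}\ \ignorespaces}%
  {\hfill$\blacksquare$\par\addvspace{3pt}}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{^{\top}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Wset}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{\LARGE When does a linear world model decide optimally? \\ A classification of translations near an equilibrium}
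\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A layered controller translates the state, input and time of a nonlinear plant into those of a linear world model, and makes its minimum-energy decision there. For scalar double wells this is known to be optimal in the long-horizon limit. This paper determines when it is optimal in any dimension. We consider every smooth invertible translation, near an equilibrium, onto a controllable linear model of the same dimension, and require the layered solution of every small transfer to satisfy the physical maximum principle. For a free horizon, in dimension at least two and with nonzero model drift, this holds exactly when the physical energy is a constant multiple of the latent energy plus a boundary term. For finite horizons and underactuated plants, it holds exactly when the physical energy and duration are, up to boundary terms, those of a linear-quadratic problem with the same extremals. Fully actuated plants of dimension at least two obey the same rule unless the model is symmetric with absolute rates proportional to $(1,\dots,1)$ or $(2,1,\dots,1)$, in which case nonlinear exceptions exist. Near its barrier, a scalar double well admits a translation that is optimal at every finite horizon, whereas the Duffing double well admits none at either kind of horizon.
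\end{abstract}

\section{Introduction}\label{sec:intro}

Animals reuse what they have learned across problems that share a structure, and some neural representations generalize in the same way~\cite{samborska,whittington}. A natural reading is that an upstream stage converts each physical situation into a common format, on which a fixed downstream stage decides. Latent world models in machine learning follow the same design. Planning in them is optimal when the representation recovers the true state up to an orthogonal map and the costs are rotation invariant~\cite{klindt}.

Control theory has long used this architecture under the name of feedback linearization~\cite{isidori}, with or without a state-dependent change of clock~\cite{sampei}. A nonlinear plant is transformed into a linear one, and a linear-quadratic problem is solved in its place. Examples show that this can waste control effort~\cite{freeman}. However, a transformation may distort the cost and still leave the optimal trajectories unchanged, so the distortion alone does not show that anything is lost.

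De Oliveira~\cite{oliveira} recently exhibited this effect. For a scalar double well, a translation of state, input and time produces the world model $\dd z/\dd s=z+d$. The translation changes the energy, and it is generally suboptimal at a finite horizon. In the long-horizon limit it is nevertheless exactly optimal for barrier crossing. That paper asks when a reusable representation can support optimal decisions, and leaves higher dimensions open. A decision stage that is general across tasks should solve all transfers, so we pose the question as follows: \emph{for which plants, linear world models and translations is the latent solution of every transfer also physically optimal?}

This is an inverse optimal control problem in the tradition of Kalman~\cite{kalman}. Jean and Maslovskaya studied equivalent quadratic costs for linear and control-affine systems, with the clock unchanged~\cite{jm18,jm19}. Changes of clock are classical for fully actuated mechanical systems~\cite{painleve,levicivita}. They have also been studied for driftless systems whose input fields are bracket generating~\cite{jmz}, where a classification is now available in step two~\cite{sinkule}. A linear world model is of the opposite kind: its input fields commute, and all further controllability comes from the drift. To our knowledge, no classification was available in this setting.

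We give a complete one near an equilibrium, for smooth invertible translations onto controllable linear models. Feedback cancellation of the drift is allowed. For underactuated plants at finite horizons, translation and optimization commute only if the physical problem was already linear-quadratic up to boundary terms (Theorem~\ref{thm:under}). For fully actuated plants of dimension at least two, the only exceptions occur for two resonant families of world models (Theorem~\ref{thm:full}). At a free horizon, in dimension at least two and with nonzero model drift, there are no exceptions (Theorem~\ref{thm:free}). Thus a state-dependent energy weight can be harmless for all free-horizon transfers, as in~\cite{oliveira}, only in dimension one.

Two of our tools are borrowed. Passing from one costate to the other follows~\cite{jmz}, and comparing the two resulting symplectic forms follows Matveev and Topalov~\cite{matveev}. The fully actuated case is a computation within the classical theory of projectively equivalent systems~\cite{levicivita,bolsinov,lundmark}. The underactuated case needs two further arguments: a rank condition on two-point transfers, and a count of zeros when there is a single input.

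\section{Theoretical framework}\label{sec:framework}

\subsection{Plants, world models and translations}

We consider the plant
\begin{equation}\label{eq:plant}
  \dot x=f(x)+g(x)u,\qquad x\in\Real^{n},\quad u\in\Real^{m},
\end{equation}
with $f,g$ smooth, $g$ of rank $m$, and $f(x_*)=0$. Its energy is $\frac12\int|u|^{2}\dd t$. A \emph{world model} is a controllable system
\begin{equation}\label{eq:model}
  z'=Az+Bd,\qquad z\in\Real^{n},\quad d\in\Real^{m},
\end{equation}
with $B$ of rank $m$ and energy $\frac12\int|d|^{2}\dd s$. A prime denotes the derivative in the latent time $s$, and $\nabla$ is the gradient in $z$.

\begin{definition}[Translation]
A \emph{translation} is a smooth change of variables near $x_*$,
\[
  z=\varphi(x),\qquad \dd s=a(z)\,\dd t,\qquad u=C(z)\bigl(d+k(z)\bigr),
\]
that carries \eqref{eq:plant} to \eqref{eq:model}. Here $\varphi$ is a diffeomorphism with $\varphi(x_*)=0$, $a>0$, and $C$ is invertible. The translation is \emph{pure} if $k=0$.
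\end{definition}

Necessarily $k(0)=0$. Put
\[
  R:=C\tp C/a,\qquad L:=R^{-1},\qquad b:=1/a .
\]
In latent variables, the physical energy and duration are
\begin{equation}\label{eq:ET}
\begin{gathered}
  E=\int\Lambda\,\dd s,\qquad T=\int b(z)\,\dd s,\\
  \Lambda(z,d):=\tfrac12(d+k)\tp R\,(d+k).
\end{gathered}
\end{equation}
We call $R$ the \emph{weight}, and write $\Lambda_2$ for the quadratic Taylor polynomial of $\Lambda$ at $(0,0)$. Every triple $(R,a,k)$ with $R$ positive definite, $a>0$ and $k(0)=0$ comes from some plant. The translation of~\cite{oliveira} is pure, with $A=B=1$ and $R=a$.

\subsection{Commutation}

The minimum-energy transfers of \eqref{eq:model} are the \emph{latent extremals}
\begin{equation}\label{eq:latent}
  z'=Az+Bd,\qquad d=B\tp p,\qquad p'=-A\tp p .
\end{equation}
Write $\zeta=(z,p)$ and let $X$ be the linear vector field \eqref{eq:latent}. With
\[
  H:=p\cdot Az+\tfrac12|B\tp p|^{2},\qquad \omega:=\textstyle\sum_i\dd p_i\wedge\dd z_i,
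\]
we have $i_X\omega=-\dd H$. A free horizon adds the condition $H=0$. In the scalar model of~\cite{oliveira}, it gives the long-horizon law $d\in\{0,-2z\}$.

Next, rewrite the maximum principle of the plant in the latent clock. A trajectory is a \emph{physical extremal} if there are a costate $\bar p$ and constants $\nu\in\{0,1\}$ and $\mu$, not all zero, with
\begin{align}
  B\tp\bar p&=\nu R(d+k),\label{eq:P1}\\
  \bar p'&=-A\tp\bar p+\nu\nabla\Lambda+\mu\nabla b,\label{eq:P2}\\
  \bar p\cdot z'&=\nu\Lambda+\mu b.\label{eq:P3}
\end{align}
The constant $\mu$ is the value of the physical Hamiltonian. It vanishes when the duration is free.

\begin{definition}[Commutation]\label{def:commute}
A translation \emph{commutes at finite horizons} if, in some neighborhood $\Nset$ of $\zeta=0$, every arc of a latent extremal is a physical extremal. It \emph{commutes at a free horizon} if every such arc with $H=0$ is a physical extremal with $\mu=0$.
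\end{definition}

This asks for less than optimality. If it fails, there are arbitrarily small transfers on which the layered control is strictly suboptimal. All statements below are local, and neighborhoods are shrunk as needed.

\subsection{Multipliers and boundary terms}

Controllability lets us read the physical multipliers from the latent ones.

\begin{lemma}[Multipliers]\label{lem:mult}
There are smooth functions $\bar p(\zeta)=O(|\zeta|)$ and $\mu(\zeta)=O(|\zeta|^{2})$ near $\zeta=0$ that satisfy \eqref{eq:P1} and \eqref{eq:P3} identically with $\nu=1$. If a latent extremal arc near $\zeta=0$ is a physical extremal, then $\nu=1$ and its multipliers are these functions.
\end{lemma}

\begin{pf}
For a constant vector $w$, \eqref{eq:P2} gives
\[
  \bar p\cdot Aw=-(\bar p\cdot w)'+(\nu\nabla\Lambda+\mu\nabla b)\cdot w .
\]
Start from \eqref{eq:P1} and apply this to the columns of $B,AB,\dots$. Choosing a basis among these columns that includes those of $B$, we obtain $\bar p=\nu\Pi(\zeta)+\mu\Gamma(\zeta)$. The functions $\Pi,\Gamma$ are smooth and do not depend on the arc. They satisfy $\Pi(0)=0$, $B\tp\Pi=R(d+k)$ and $B\tp\Gamma=0$. Then \eqref{eq:P3} reads
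\[
  \mu\,(b-\Gamma\cdot z')=\nu\,(\Pi\cdot z'-\Lambda).
\]
Since $b-\Gamma\cdot z'>0$ near $\zeta=0$, the choice $\nu=0$ would make all multipliers vanish. With $\nu=1$, these formulas define $\mu$ and $\bar p$.
\end{pf}

Let $\Phi(z,p):=(z,\bar p)$ and $\bar\omega:=\Phi^{*}\omega$. Along a latent extremal that is also physical, $\Phi$ sends $X$ to $b$ times the physical Hamiltonian field. Hence, at its points,
\begin{equation}\label{eq:iX}
  i_X\bar\omega=-b\,\dd\mu .
\end{equation}
For a smooth family of such arcs, running from $z_0$ to $z$ in latent time $S$, integration by parts in \eqref{eq:P1}--\eqref{eq:P3} gives
\begin{equation}\label{eq:firstvar}
  \dd E+\mu\,\dd T=\bar p(S)\cdot\dd z-\bar p(0)\cdot\dd z_0 .
\end{equation}
If the translation commutes at finite horizons, the linear parts of \eqref{eq:P1} and \eqref{eq:P2} show that every latent extremal is an extremal of $\int\Lambda_2\,\dd s$. Its costate is the linear part $\bar p_{\rm lin}$ of $\bar p$.

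We call $W':=\nabla W\cdot(Az+Bd)$ a \emph{total derivative}. Its integral is a boundary term.

\begin{lemma}[Total derivatives]\label{lem:total}
If $W'=0$ on an open set of pairs $(z,d)$, then $W$ is locally constant on its projection. If a smooth $\ell(z,d)$, affine in $d$, is locally a total derivative on a dense open subset of a ball, then it is a total derivative on the ball.
\end{lemma}

\begin{pf}
The function $W'$ determines $B\tp\nabla W$ and $Az\cdot\nabla W$. For constant $w$,
\[
  Aw\cdot\nabla W=w\cdot\nabla(Az\cdot\nabla W)-Az\cdot\nabla(w\cdot\nabla W).
\]
By controllability, $\nabla W$ is therefore a fixed linear differential operator applied to $W'$. This gives the first claim. For the second, apply the operator to $\ell$. The result is a smooth covector field $q$ on the ball. It is closed and satisfies $q\cdot(Az+Bd)=\ell$ on a dense set, hence everywhere.
\end{pf}

\section{The latent transfer problem}\label{sec:latent}

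This section collects the properties of \eqref{eq:model} that we need. None of them involves the plant.

\subsection{Closed-form solution}

Let $G(S):=\int_0^{S}e^{-sA}BB\tp e^{-sA\tp}\dd s$. The latent extremal from $z_0$ to $z$ in time $S$ starts with
\begin{equation}\label{eq:p0}
  p(0)=G(S)^{-1}\bigl(e^{-SA}z-z_0\bigr).
\end{equation}
Regard its initial and final controls $d_{\rm in}$ and $d_{\rm fin}$ as functions of $(z_0,z,S)$, and put
\begin{gather*}
  Q(S):=B\tp G(S)^{-1}e^{-SA}B,\\
  \alpha:=\partial_S d_{\rm in},\qquad \beta:=\partial_S d_{\rm fin}.
\end{gather*}
Moving $z$ by $Bv$ changes $d_{\rm in}$ by $Qv$. Moving $z_0$ by $Bu$ changes $d_{\rm fin}$ by $-Q\tp u$.

\subsection{Dependence on the horizon}

In an underactuated model with several inputs, the directions of $\alpha$ and $\beta$ turn as the horizon changes. The next lemma shows that they turn enough to determine a symmetric matrix.

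\begin{lemma}\label{lem:turn}
As $S\to0^{+}$, $S\,Q(S)$ tends to an invertible matrix. Moreover, let $2\le m<n$ and $z_0=0$. For $z$ in a dense set, the only symmetric matrix $\Delta$ such that
\begin{equation}\label{eq:conj}
  u\tp\Delta v=0\quad\text{for all }u\perp Q^{-1}\alpha,\ v\perp\beta,
\end{equation}
at every $S\in[1,2]$ with $\det Q\ne0$ and $\beta\ne0$, is $\Delta=0$.
\end{lemma}

\begin{pf}
\emph{Reduction to integrators.} Let $\Dset_0:=0$ and $\Dset_j:=\im[B,\dots,A^{j-1}B]$. The subspaces $\{v:A^{j}Bv\in\Dset_j\}$ increase with $j$. Choose an orthonormal basis $e_1,\dots,e_m$ of $\Real^{m}$ adapted to them, and let $n_i$ be the first $j$ whose subspace contains $e_i$. The vectors $A^{j}Be_i$ with $0\le j<n_i$ form a basis of $\Real^{n}$. Let $z_{ij}$ be the corresponding coordinates, and let $D_\varepsilon$ multiply $z_{ij}$ by $\varepsilon^{j+1}$.

Rescaling the state by $D_\varepsilon$ and time by $\varepsilon$ preserves $B$ and the optimal controls. It replaces $A$ by $A_\varepsilon:=\varepsilon D_\varepsilon^{-1}AD_\varepsilon$ and multiplies $Q,\alpha,\beta$ by $\varepsilon$. Since $A^{n_i}Be_i\in\Dset_{n_i}$, the limit as $\varepsilon\to0$ is the system of decoupled chains $z_{i0}'=d_i$, $z_{ij}'=z_{i,j-1}$.

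For these chains, the optimal $d_i$ is a polynomial of degree less than $n_i$. Take $z_0=0$ and a target with $z_{ij}=0$ for $j\ge2$. Expand $d_i$ in the Legendre polynomials $P_l(1-2\sigma)=1-l(l+1)\sigma+\cdots$, where $\sigma=1-s/S$. This gives
\begin{align*}
  d_{{\rm in},i}&=(-1)^{n_i-1}n_i\Bigl(\frac{z_{i0}}{S}-\frac{(n_i^{2}-1)z_{i1}}{S^{2}}\Bigr),\\
  d_{{\rm fin},i}&=n_i^{2}\Bigl(\frac{z_{i0}}{S}-\frac{(n_i^{2}-1)z_{i1}}{2S^{2}}\Bigr).
\end{align*}
So $SQ=\operatorname{diag}\bigl((-1)^{n_i-1}n_i\bigr)$ for the chains, which proves the first claim.

\emph{The second claim.} Put $\tilde\alpha:=\operatorname{adj}(Q)\alpha$. Condition \eqref{eq:conj} implies
\begin{equation}\label{eq:lin}
  (\tilde\alpha_ie_j-\tilde\alpha_je_i)\tp\Delta\,(\beta_le_r-\beta_re_l)=0
\end{equation}
for all indices. By analyticity, \eqref{eq:lin} then holds for all $S>0$. These equations are linear in $\Delta$, with coefficients polynomial in $z$. It therefore suffices to find one $z$ and finitely many $S$ at which they force $\Delta=0$. That is an open condition on $A$, and it is unaffected by the rescaling. So we may check it for the chains.

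Since $m<n$, we can number the inputs so that $n_1\ge2$. Take $z_{11}=-1/(n_1^{2}-1)$, $z_{i0}=1$ for $i\ge2$, and all other coordinates zero. With $t=1/S$,
\[
  \tilde\alpha\parallel(2t,1,\dots,1),\qquad
  \beta\parallel(n_1^{2}t,n_2^{2},\dots,n_m^{2}).
\]
For $i,j\ge2$, put $c_j:=n_1^{2}/n_j^{2}$. Testing with $u=e_1-2te_i$ and $v=e_1-c_jte_j$ gives
\[
  \Delta_{11}-t\,(2\Delta_{i1}+c_j\Delta_{1j})+2c_jt^{2}\Delta_{ij}=0 .
\]
Three values of $t$ give $\Delta_{11}=\Delta_{ij}=0$, and the case $i=j$ gives $\Delta_{1j}=0$.
\end{pf}

\section{Translation and decision}\label{sec:main}

\subsection{Finite horizons for underactuated plants}

We first show that the weight cannot depend on the state. The argument differs according to the number of inputs.

\begin{proposition}[Several inputs]\label{prop:multi}
Let $2\le m<n$. If a translation commutes at finite horizons, then $R$ is constant near the origin.
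\end{proposition}

\begin{pf}
For $S\in[1,2]$ and small $z_0,z$, the extremal \eqref{eq:p0} stays in $\Nset$. Differentiating \eqref{eq:firstvar} on the space of triples $(z_0,z,S)$ gives
\[
  \Xi:=\dd\mu\wedge\dd T=\dd\bar p(S)\wedge\dd z-\dd\bar p(0)\wedge\dd z_0 .
\]
Let $\xi_u$ be the displacement of $z_0$ by $Bu$, and $\eta_v$ the displacement of $z$ by $Bv$. On $\xi_u$, $\eta_v$ and $\partial_S$, the right side involves only $B\tp\bar p$, which is given by \eqref{eq:P1}. Thus
\begin{gather*}
  \Xi(\xi_u,\eta_v)=u\tp\bigl(R(z_0)Q-QR(z)\bigr)v,\\
  \Xi(\partial_S,\xi_u)=-u\tp R(z_0)\alpha,\qquad
  \Xi(\partial_S,\eta_v)=v\tp R(z)\beta .
\end{gather*}
At $z_0=z=0$ we have $\dd\mu=0$, so $R(0)$ commutes with $Q$.

Now let $z_0=0$ and $\beta\ne0$. The form $\Xi$ is a wedge product of two one-forms, and $i_{\partial_S}\Xi\ne0$. Hence $\Xi$ vanishes on the kernel of $i_{\partial_S}\Xi$. Substituting $L(0)u$ for $u$ and $L(z)v$ for $v$, we get
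\[
  u\tp Q\bigl(L(z)-L(0)\bigr)v=0\quad\text{for }u\perp\alpha,\ v\perp\beta .
\]
This is \eqref{eq:conj} for $\Delta=L(z)-L(0)$. By Lemma~\ref{lem:turn}, $L(z)=L(0)$ for a dense set of small $z$, and so for all of them.
\end{pf}

With one input, \eqref{eq:conj} is empty. We use instead a symmetry of the latent flow that the translation creates.

\begin{proposition}[One input]\label{prop:single}
Let $m=1<n$. If a translation commutes at finite horizons, then $R$ is constant near the origin.
\end{proposition}

\begin{pf}
\emph{Step 1: a symmetry.} The map $\Phi$ is a local diffeomorphism at $0$. Indeed, suppose $z=0$ and $\bar p_{\rm lin}=0$ at one time. The pair $(z,\bar p_{\rm lin})$ solves the linear Hamiltonian system of $\Lambda_2$, so it vanishes at all times. Then $d\equiv0$, and $p=0$ by controllability.

We may therefore define $K$ by $\omega(\xi,\eta)=\bar\omega(K\xi,\eta)$. It is self-adjoint for both forms. In the coordinates $(z,p)$ it is
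\[
  K=\begin{pmatrix}M&0\\ K_{21}&M\tp\end{pmatrix},\qquad
  M\tp=(\partial_p\bar p)^{-1},
\]
and \eqref{eq:P1} gives $MB=LB$.

Let $\mathcal{L}_X$ be the Lie derivative. We have $\mathcal{L}_X\omega=0$. From \eqref{eq:iX}, $\mathcal{L}_X\bar\omega=-\dd b\wedge\dd\mu$ and $b\,\dd\mu\circ K=\dd H$. Differentiating the definition of $K$ therefore gives
\[
  \omega\bigl((\mathcal{L}_XK)\xi,\eta\bigr)=(\vartheta\wedge\dd H)(\xi,\eta),\qquad
  \vartheta:=\dd\log b\circ K .
\]
Defining $Y$ by $i_Y\omega=\vartheta$, this says
\begin{equation}\label{eq:LK}
  (\mathcal{L}_XK)\xi=-\vartheta(\xi)X-\dd H(\xi)Y .
\end{equation}
The form $\vartheta$ has only $\dd z$ components, so $Y$ has only $p$ components. Also $\dd H(Y)=\vartheta(X)$. Taking the trace of \eqref{eq:LK} gives $(\tr M)'=-\vartheta(X)$, and taking $\xi=X$ gives $\mathcal{L}_X(KX)=-\vartheta(X)X$. Hence
\[
  Z:=(\tr M)X-KX
\]
commutes with $X$. Since $X$ is linear, $Z(\zeta(s))$ is itself a solution of \eqref{eq:latent} along each extremal in $\Nset$. Self-adjointness also gives $\omega(Z,X)=0$.

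\emph{Step 2: its output.} Put $w_j:=A^{j}B$. The upper left block of \eqref{eq:LK} gives, for constant $w$,
\[
  MAw\equiv AMw-(Mw)'-(\vartheta\cdot w)Az\pmod{\im B}.
\]
We claim that there are smooth functions $\chi_j(\zeta)$, with $\chi_0=0$, such that
\[
  Mw_j\equiv Lw_j+\chi_jAz\pmod{\Dset_j}.
\]
This holds for $j=0$. If it holds for $j$, then $(Az)'=A^{2}z+d\,w_1$ yields
\[
  Mw_{j+1}\equiv Lw_{j+1}-(\chi_j'+\vartheta\cdot w_j)Az-\chi_jd\,w_1
\]
modulo $\Dset_{j+1}$. The last term vanishes if $j=0$ and lies in $\Dset_{j+1}$ otherwise. This proves the claim.

Thus $M=\tilde M+Az\,\chi\tp$, where $\chi\cdot B=0$ and $\tilde M$ is triangular in the basis $(w_j)$ with diagonal entries $L$. Let $\gamma$ annihilate $\Dset_{n-1}$ and satisfy $\gamma\cdot w_{n-1}=1$. Call $y:=\gamma\cdot z$ the \emph{output}. Since $n\ge2$, $y'=\gamma\cdot Az$. The output of $Z$ is
\begin{equation}\label{eq:output}
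\begin{aligned}
  \gamma\cdot(\tr M-M)z'&=(nL+\chi\cdot Az)y'-(L+\chi\cdot Az)y'\\
  &=(n-1)L\,y' .
\end{aligned}
\end{equation}

\emph{Step 3: counting zeros.} The values $y,\dots,y^{(2n-1)}$ determine $\zeta$. We may thus identify the solutions of \eqref{eq:latent} with their outputs. These form the solution space $\Yset$ of a scalar equation of order $2n$ with constant coefficients. The space $\Yset$ carries the form $\omega$, and $X$ corresponds to $y'$. The derivatives of its elements form a space $\Yset'$ of the same kind, of dimension $2n-1$ or $2n$.

Choose $S$ so small that $Q(S)\ne0$ and both equations are disconjugate on $[0,S]$~\cite{coppel}. This means that a nonzero solution has fewer zeros there, counted with multiplicity, than the order of its equation. For any $2n-2$ nodes in $[0,S]$, with repetitions allowed, the elements of $\Yset$ that vanish at the nodes form a plane $\Wset$. This plane depends continuously on the nodes.

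With $n-1$ nodes at each end, $\Wset$ consists of the solutions with $z(0),z(S)\in\im B$. On the basis with endpoints $(0,B)$ and $(B,0)$, the form $\omega$ equals $Q(S)\ne0$. We can therefore fix distinct interior nodes for which $\omega|_{\Wset}\ne0$. Some element of $\Yset'$ has a simple zero at each of them: prescribe these zeros, and one more if $\dim\Yset'=2n$.

After scaling, we obtain an open set of arbitrarily small extremals whose $y'$ has $2n-2$ zeros with $\omega|_{\Wset}\ne0$. For each of them, $X$ and $Z$ both lie in $\Wset$, by \eqref{eq:output}. Since $\omega(Z,X)=0$, the solution $Z$ is a constant multiple of $X$. So $L$ is constant along these extremals. By Lemma~\ref{lem:total}, $L$ equals a constant $L_1$ on some ball $O$, which can be taken arbitrarily near the origin.

\emph{Step 4: propagation.} Join a point of $O$ to any small $z$ by an extremal of duration one. By \eqref{eq:output}, $(L-L_1)y'$ belongs to $\Yset$. It is analytic and vanishes for small $s$, so it vanishes identically. Hence $L(z)=L_1$ whenever $\gamma\cdot Az\ne0$, and such points are dense.
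\end{pf}

It remains to determine the clock and the feedback.

\begin{theorem}[Underactuated plants]\label{thm:under}
Let $m<n$. The following are equivalent.
\begin{enumerate}
  \item The translation commutes at finite horizons.
  \item Every latent extremal is an extremal of $\int\Lambda_2\,\dd s$, and near the origin there are smooth $W,\theta$ with
  \begin{equation}\label{eq:gauge}
    \Lambda=\Lambda_2+W',\qquad b=b(0)+\theta' .
  \end{equation}
\end{enumerate}
In that case each latent extremal is physically optimal among the trajectories in this neighborhood with the same endpoints and duration.

For a pure translation, 2) says that $b=b(0)+\theta'$, that $R$ is constant, and that $NA=AN$ and $NB=BR$ for some matrix $N$.
\end{theorem}

\begin{pf}
Assume 2). By \eqref{eq:gauge}, two trajectories with the same endpoints and physical duration have the same latent horizon. Their physical energies differ from $\int\Lambda_2\,\dd s$ by the same constant. This integral is convex in the control, so its extremals minimize it. This gives optimality, and hence 1).

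Assume 1). The claim about $\Lambda_2$ was noted after \eqref{eq:firstvar}. By Propositions~\ref{prop:multi} and~\ref{prop:single}, $R$ is constant. Thus $\ell:=\Lambda-\Lambda_2$ is affine in $d$.

Consider the extremals from $z_0=0$, parametrized by small $z$ and $S\in(1,2)$. Evaluating \eqref{eq:P3} at $s=0$ gives
\begin{equation}\label{eq:mu0}
  b(0)\,\mu=\tfrac12d_{\rm in}\tp R\,d_{\rm in}.
\end{equation}
The right side is also the Hamiltonian of $\Lambda_2$ along the extremal. Subtract from \eqref{eq:firstvar} the same formula for $\Lambda_2$, whose duration is $S$. With
\[
  \hat W:=\int_0^{S}\ell\,\dd s,\qquad \hat\theta:=T-b(0)S,\qquad q:=\bar p-\bar p_{\rm lin},
\]
we obtain
\begin{equation}\label{eq:sub}
  \dd\hat W+\mu\,\dd\hat\theta=q\cdot\dd z,\qquad B\tp q=\partial_d\ell .
\end{equation}

For $z=Bv$ we have $d_{\rm in}=Q(S)v$. So, by Lemma~\ref{lem:turn}, the right side of \eqref{eq:mu0} is not independent of $S$. By analyticity, there is an $S\in(1,2)$ at which $\partial_S\mu\ne0$ for a dense open set of $z$. Near such a point, use $(z,\mu)$ as coordinates. Then \eqref{eq:sub} becomes
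\[
  \nabla\hat W+\mu\nabla\hat\theta=q,\qquad
  \partial_\mu\hat W+\mu\,\partial_\mu\hat\theta=0 .
\]
Cross-differentiating gives $\nabla\hat\theta=\partial_\mu q$. Since $B\tp q=\partial_d\ell$ depends only on $z$, it follows that
\[
  B\tp\nabla\hat\theta=0,\qquad B\tp\nabla\hat W=\partial_d\ell .
\]
Prolonging an extremal keeps $\mu$ fixed. Hence $\nabla\hat\theta\cdot z'=b-b(0)$ and $\nabla\hat W\cdot z'=\ell$ for the extremal control. By the last display, these identities hold for every $d$. Freezing $\mu$, we see that $\ell$ and $b-b(0)$ are locally total derivatives on a dense open set. Lemma~\ref{lem:total} gives \eqref{eq:gauge}.

Finally, let $k=0$. The first identity in \eqref{eq:gauge} then says that $R$ is constant. The latent extremals are extremals of $\frac12\int d\tp Rd\,\dd s$ exactly when $B\tp e^{-sA\tp}N\tp=RB\tp e^{-sA\tp}$ for some $N$ and all $s$. By controllability, this is equivalent to $NA=AN$ and $NB=BR$.
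\end{pf}

Thus a pure translation can only do two things without loss. It can reweight decoupled linear subsystems by constants, and it can change the clock by a constant factor and a boundary term. As an example with feedback, computed-torque control of a manipulator with inertia matrix $I(q)$ has $R=I(q)^{2}$. It can commute near a rest point only if the inertia is constant there.

\subsection{Finite horizons for fully actuated plants}

Let $m=n$. After a linear change of $z$, we may take $B=I$. Put
\[
  F:=Az-k,\qquad \Omega:=A-A\tp,\qquad U:=\tfrac12a\,F\tp RF .
\]
Here $F$ is the plant's own drift in latent variables. Call $A$ \emph{resonant} if it is symmetric and
\[
  A^{2}=\lambda^{2}I\quad\text{or}\quad A^{2}=\lambda^{2}(I+3ee\tp)
\]
for some $\lambda\ge0$ and unit vector $e$.

\begin{theorem}[Fully actuated plants]\label{thm:full}
Let $m=n$ and $B=I$. A translation commutes at finite horizons if and only if, near the origin,
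\begin{enumerate}
  \item $a/\det L$ is constant and, if $n\ge2$,
  \[
    L=L_0+zh\tp+hz\tp+\kappa zz\tp
  \]
  with constant $L_0,h,\kappa$;
  \item the Jacobian of $RF$ minus its transpose equals $R\Omega$;
  \item $\nabla U=aRA\tp Az$.
\end{enumerate}
For $n\ge2$, a commuting translation with nonconstant $R$ exists, for some plant, if and only if $A$ is resonant. A translation with constant $R$ commutes if and only if it satisfies condition 2) of Theorem~\ref{thm:under}.
\end{theorem}

\begin{pf}
Write $v=z'$. The latent extremals solve $v'=\Omega v+A\tp Az$. The physical ones solve the Euler--Lagrange equation of
\[
  \tfrac12v\tp Rv-RF\cdot v+(U+\mu)b,
\]
and \eqref{eq:P3} reads $(U+\mu)b=\frac12v\tp Rv$. Eliminate $\mu$ from the Euler--Lagrange equation and substitute the latent $v'$. Commutation becomes a polynomial identity in $v$. Its terms of degree one and zero are 2) and 3). With $\sigma:=\nabla\log a$, its quadratic part is
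\[
  (\partial_vR)v=\tfrac12\nabla(v\tp Rv)-\tfrac12(v\tp Rv)\sigma .
\]
By polarization, this is equivalent to $\partial_uR=-\frac12(Ru\sigma\tp+\sigma u\tp R)$ for all $u$. In terms of $L$,
\begin{equation}\label{eq:sinjukov}
  \partial_uL=u\hat h\tp+\hat hu\tp,\qquad \hat h:=\tfrac12L\sigma .
\end{equation}
This is the flat case of the classical equation for projectively equivalent metrics~\cite{bolsinov}. Multiplying by $R$ and taking the trace shows that $a/\det L$ is constant. For $n\ge2$, equality of mixed derivatives of $L$ gives $\partial_u\hat h=\kappa u$ for a scalar $\kappa$. Equality of mixed derivatives of $\hat h$ then makes $\kappa$ constant. So $\hat h=h+\kappa z$, and 1) follows. Conversely, 1) implies \eqref{eq:sinjukov}.

\emph{Constant weight.} Here $a$ is constant by 1), and $U$ is quadratic by 3). The nonlinear part of $RF$ is a gradient by 2). This gives \eqref{eq:gauge}. The converse was shown in Theorem~\ref{thm:under}, without using $m<n$.

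\emph{Nonconstant weight requires resonance.} Let $n\ge2$ and $\hat h\not\equiv0$. By 2), $R\Omega$ is skew, so $L$ commutes with $\Omega$. Differentiating this relation shows that $u(\Omega\hat h)\tp+\hat h(\Omega u)\tp$ is skew for every $u$. At a point with $\hat h\ne0$, the choice $u=\hat h$ gives $\Omega\hat h=0$, and then general $u$ gives $\Omega=0$.

Put $P:=A^{2}$ and $x\wedge y:=xy\tp-yx\tp$. By 3), the Jacobian of $aRPz$ is symmetric. Using \eqref{eq:sinjukov}, this says $PL-LP+3\,Pz\wedge\hat h=0$, or
\[
  (PL_0-L_0P)+(4Pz\wedge h+Ph\wedge z)+4\kappa\,Pz\wedge z=0 .
\]
Each degree in $z$ vanishes separately. If $\kappa\ne0$, then $P$ is scalar. If $\kappa=0$, then $h\ne0$, and $z=h$ gives $Ph=4\lambda^{2}h$ for some $\lambda\ge0$. It follows that $(P-\lambda^{2})z\wedge h=0$, so $P=\lambda^{2}$ on $h^{\perp}$. In both cases $A$ is resonant.

\emph{Resonance suffices.} If $A^{2}=\lambda^{2}I$, take
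\[
  F=\lambda z,\qquad L=I+\kappa zz\tp,\qquad a=1+\kappa|z|^{2}.
\]
Then $RF=\lambda z/a$ is a gradient and $U=\frac12\lambda^{2}|z|^{2}$, so 1)--3) hold.

In the other case, write $z=z_1e+z_\perp$ with $z_\perp\perp e$, and take
\begin{gather*}
  F=\lambda(2z_1e+z_\perp),\qquad L=I+\varepsilon(ze\tp+ez\tp),\\
  a=\det L=1+2\varepsilon z_1-\varepsilon^{2}|z_\perp|^{2}.
\end{gather*}
Then
\begin{align*}
  RF&=\frac{\lambda}{\varepsilon}\nabla\Bigl(z_1-\frac{\log a}{2\varepsilon}\Bigr),\\
  U&=\tfrac12\lambda^{2}\bigl(4z_1^{2}+|z_\perp|^{2}-2\varepsilon z_1|z_\perp|^{2}\bigr),
\end{align*}
and $L\nabla U=a\lambda^{2}(4z_1e+z_\perp)=aA^{2}z$. Again 1)--3) hold.
\end{pf}

In all these cases short arcs are physically optimal, by the Weierstrass sufficiency theorem. For $\kappa=\lambda=1$, the first exceptional plant lives on the unit sphere. Its drift is radial, with magnitude equal to the tangent of the distance from a pole, and $\varphi$ is central projection. Its extremals are those of the inverted Higgs oscillator~\cite{higgs}.

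\subsection{The free horizon}

In~\cite{oliveira}, the loss due to a varying weight disappears in the long-horizon limit. The next result shows that a second state dimension prevents this from happening for all transfers.

\begin{theorem}[Free horizon]\label{thm:free}
Let $n\ge2$ and $A\ne0$. A translation commutes at a free horizon if and only if, near the origin,
\begin{equation}\label{eq:free}
  \Lambda=\tfrac{c}{2}|d|^{2}+W'
\end{equation}
for a constant $c>0$ and a smooth $W$. For a pure translation this means $R\equiv cI$.
\end{theorem}

\begin{pf}
If \eqref{eq:free} holds, then $\bar p=cp+\nabla W$ solves \eqref{eq:P1}--\eqref{eq:P3} with $\mu=0$ on $\{H=0\}$. We prove the converse.

\emph{Step 1: a conserved spectrum.} Consider the hypersurface $\Sigma:=\{\zeta\in\Nset:H=0,\ z'\ne0\}$. The kernel of $\omega|_\Sigma$ is spanned by $X$. Since $\mu=0$ on $\Sigma$, \eqref{eq:iX} shows that $X$ also lies in the kernel of $\bar\omega|_\Sigma$. Both forms are closed, so both are invariant under the flow. The operator $J$ on $T\Sigma/\Real X$ defined by $\bar\omega=\omega(J\cdot,\cdot)$ therefore has constant spectrum along each extremal.

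The space $V_0$ of variations $v$ of $p$ with $v\cdot z'=0$ embeds in $T\Sigma/\Real X$. It is invariant under $J$, with $Jv=(\partial_p\bar p)v$. By \eqref{eq:P1},
\begin{equation}\label{eq:JR}
  B\tp Jv=RB\tp v,\qquad v\in V_0 .
\end{equation}

\emph{Step 2: $R\equiv cI$ when $m<n$.} By controllability, the points with $Az\notin\im B$ are dense. At such a point, $B\tp$ maps $V_0$ onto $\Real^{m}$. By \eqref{eq:JR}, every eigenvalue of $R$ is then an eigenvalue of $J$, and so it is constant along the extremal. Moreover, every sufficiently small $d$ occurs there for some $\zeta\in\Sigma$. Hence $(\tr R^{j})'=0$ for all $j$, first at these points and then everywhere near the origin. By Lemma~\ref{lem:total}, the spectrum of $R$ is constant.

The function $\mu$ of Lemma~\ref{lem:mult} vanishes on the cone $\{H=0\}$, and hence so does its quadratic part. Since $A\ne0$, the form $H$ is indefinite. A quadratic form that vanishes on the null cone of an indefinite form is a multiple of that form. At $z=0$ we have $H=\frac12|d|^{2}$ and $b(0)\mu=\frac12d\tp R(0)d$. So $R(0)=cI$ for some $c$, and therefore $R\equiv cI$.

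\emph{Step 3: $R\equiv cI$ when $m=n$.} Take $B=I$. The condition $H=0$ is $|z'|=|Az|$, and $\mu=0$ is $z'^{\top}Rz'=F\tp RF$. Where $Az\ne0$, the form $R$ is thus constant on a sphere, so $R=\rho(z)I$. By \eqref{eq:JR}, $J=\rho$ on $V_0$, which has dimension $n-1\ge1$. Hence $\nabla\rho\cdot z'=0$ for every $z'$ on that sphere, and $\rho$ is constant.

\emph{Step 4: the remainder.} Now $\ell:=\Lambda-\frac c2|d|^{2}$ is affine in $d$. Take a small $z$ with $Az\ne0$, and fix $z_0=e^{-A}z$. The extremal from $z_0$ to $z$ in time $S=1$ has $p=0$, so $H=0$. By \eqref{eq:p0},
\[
  \partial_SH=-(Az_0)\tp G(1)^{-1}Az_0\ne0 .
\]
The extremals from $z_0$ with $H=0$ are therefore parametrized by their endpoints near $z$. Let $\hat W$ be the integral of $\ell$ along them. Applying \eqref{eq:firstvar} to both energies gives $\nabla\hat W=\bar p-cp$. By \eqref{eq:P1}, \eqref{eq:P3} and $H=0$,
\[
  B\tp\nabla\hat W=\partial_d\ell,\qquad \nabla\hat W\cdot z'=\ell .
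\]
So $\ell=\hat W'$ for every $d$, and Lemma~\ref{lem:total} gives \eqref{eq:free}.
\end{pf}

Under \eqref{eq:free} the two problems have the same local minimizers. The condition is very restrictive. For a plant $\dot x=f(x)+u$ in $\Real^{n}$ and $B=I$, the identity $R=cI$ forces $\varphi$ to be conformal. For $n\ge3$, Liouville's theorem then makes it a M\"obius map.

\subsection{Back to the double well}

In dimension one the classification leaves more room than~\cite{oliveira} uses.

\begin{corollary}[Scalar plants]\label{cor:scalar}
Let $\dot x=f(x)+u$ be scalar, with $f(x_*)=0$ and $f_x(x_*)>0$. Every pure translation commutes at a free horizon. The translation
\[
  z=f(x),\qquad \dd s=f_x(x)\,\dd t,\qquad u=d
\]
onto $z'=z+d$ also commutes at finite horizons. Every latent extremal is then a physical extremal on the whole interval around $x_*$ where $f_x>0$.
\end{corollary}

\begin{pf}
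For a pure translation, $H=0$ means $d=0$ or $Bd=-2Az$. That is, $u=0$ or $u=-2f$, and both are physical extremals with $\mu=0$. For the displayed translation, $d'=-d$ becomes $\dot u=-f_xu$, which is the physical costate equation.
\end{pf}

The finite-horizon loss found in~\cite{oliveira} is therefore, near the barrier, a feature of the coordinate $x-x_*$. Adding inertia changes the answer completely.

\begin{corollary}[Inertial plants]\label{cor:duffing}
Let $\ddot x=f(x)-c_0\dot x+u$ be scalar and of second order, with $f(0)=0$. If some translation near the origin commutes, at finite horizons or at a free horizon, then
\[
  f(x)=c_1x\,(1+\varepsilon x)^{-5/3}
\]
near $0$, for constants $c_1,\varepsilon$. In particular, no translation commutes near the barrier of the Duffing double well $f(x)=x-x^{3}$.
\end{corollary}

\begin{pf}
By Theorem~\ref{thm:under} or~\ref{thm:free}, the physical energy equals
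\[
  \tfrac12\int(y''-\lambda y-\lambda_1y')^{2}\,\dd s
\]
up to a boundary term, where $y$ is a multiple of the output. The output is constant in the input direction, so $y=y(x)$, and we may assume $y_x>0$. Put $v:=\dot x$ and $w:=y'=by_xv$.

Where $v>0$, use $x$ as the independent variable. Modulo total derivatives, the two energies have the integrands
\begin{gather*}
  \Bigl[\frac v2\Bigl(\frac{\dd v}{\dd x}\Bigr)^{2}+\Bigl(f_x+\frac{c_0^{2}}{2}\Bigr)v+\frac{f^{2}}{2v}\Bigr]\dd x,\\
  \Bigl[\frac w2\Bigl(\frac{\dd w}{\dd y}\Bigr)^{2}+\Bigl(\lambda+\frac{\lambda_1^{2}}{2}\Bigr)w+\frac{\lambda^{2}y^{2}}{2w}\Bigr]\dd y .
\end{gather*}
The coefficients of $(\dd v/\dd x)^{2}$ give $w(\partial_vw)^{2}=vy_x$. Since $w=0$ at $v=0$, we get $w=v\phi$ with $\phi:=y_x^{1/3}$.

Let $\psi:=\phi_x/\phi$. Modulo total derivatives, the first term of the second integrand becomes
\[
  \Bigl[\frac v2\Bigl(\frac{\dd v}{\dd x}\Bigr)^{2}+\Bigl(\frac{\psi^{2}}2-\frac{\psi_x}3\Bigr)v^{3}\Bigr]\dd x .
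\]
The remaining difference is a total derivative that does not contain $\dd v/\dd x$, so it is independent of $v$. Its coefficients of $v^{3}$ and $1/v$ give
\[
  \psi_x=\tfrac32\psi^{2},\qquad f^{2}=\lambda^{2}y^{2}\phi^{2}.
\]
The first equation yields $\phi=\phi(0)(1+\varepsilon x)^{-2/3}$, and so $y=\phi(0)^{3}x/(1+\varepsilon x)$. The second then gives the stated form of $f$.
\end{pf}

\section{Conclusions and future work}\label{sec:concl}

We have classified the smooth invertible translations near an equilibrium for which a controllable linear world model solves every small transfer of the plant. In dimension at least two, and apart from the resonant fully actuated models, a translation succeeds at finite horizons only if the physical problem is linear-quadratic up to boundary terms. With nonzero model drift, freeing the horizon removes the constraint on the clock, but it forces the weight to be a constant scalar.

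This identifies what an upstream stage of this kind must learn. Linearizing the dynamics is not enough, because the representation must also preserve the cost of acting. For a plant as simple as the Duffing oscillator, no such representation exists. The scalar double well is the opposite extreme, since near its barrier one translation serves all horizons.

The results are local, and they concern all transfers and latent states of the same dimension as the plant. They do not exclude a representation built for a single task, such as crossing one barrier. Latent spaces of other dimensions, nonlinear world models, and lower bounds on the excess energy in terms of the variation of the weight are natural next questions.

\end{document}
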